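# PLAUSIBLE INFERENCE WITH AN AUDITED LIPSCHITZ CONSTANT: TWO STAGES ARE ASYMPTOTICALLY MINIMAX, ONE IS NOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plausible inference uses a Lipschitz constant to screen out systems that were never simulated. Data bound this constant only from below, and substituting a lower bound forfeits the error guarantee. We show that a second stage of simulation can restore it. Given a sub-Gaussian noise bound and a possibly loose cap on the constant, we construct a lower confidence bound whose plausible intervals, slightly widened, hold simultaneously in finite samples. For normal outputs with known common variance, we determine the minimax budget for screening in $r$ stages on any compact metric space with enough separated points, up to universal factors in budget and resolution. On the cube, the cap can grow to infinity with the budget. A two-stage procedure is then eventually valid on every Lipschitz class. Its worst-case feasibility resolution matches, with the exact asymptotic constant, that of the best fully sequential procedure that is told the Lipschitz constant. No one-stage procedure with this validity attains even the rate.

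## 1 INTRODUCTION

A simulation study can often run only a few of the systems it is asked to compare. Plausible inference reaches the others through the structure of the mean performance function $\mu$. If $\mu$ is Lipschitz with constant $\lambda^\star$, then a poor result at one system rules out its neighbors, and $\lambda^\star$ determines how far this conclusion extends.

In applications $\lambda^\star$ is seldom available. Keslin, Apley, and Nelson (2024) replace it by the smallest constant compatible with the outputs. This is a consistent lower confidence bound, and in their experiments it increased power without producing Type I errors. Their screening guarantee, however, applies to the true constant. This leaves a basic question: can one keep the guarantee and still screen as well as if $\lambda^\star$ were known?

For designs fixed in advance, the theory of adaptive confidence bands says no. We show that the answer becomes yes, in the asymptotic minimax sense, once a second batch of simulations is allowed.

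The reason is that constructing a confidence band and checking it have different costs. To estimate $\mu$ in $m$ regions at once, every estimate must be accurate, which multiplies the effort by $\log m$. To detect that a proposed band is wrong, one only needs an accurate estimate at the place where it is most wrong. False alarms elsewhere can be cleared in a later stage. The logarithm saved in this way pays for checking the band on a finer mesh, and hence against steeper functions. We call this check an *audit*.

We prove four results.

- **Finite-sample validity (Theorem 1).** Given a noise bound and a cap $\Lambda\ge\lambda^\star$, the audit can follow any design and any of the usual discrepancies. It returns a constant that is safe to plug in after a prescribed widening of the intervals, and that remains a lower confidence bound for $\lambda^\star$.
- **The cost for each number of stages (Theorem 2).** For normal outputs, and up to universal factors, the minimax budget is a sum of two terms. The first does not involve the cap. The second involves the cap and an $r$-fold iterated logarithm.
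- **No first-order cost (Theorem 3).** On $[0,1]^q$, with $N$ normal outputs, two stages achieve the exact known-constant feasibility resolution whenever $\Lambda^q=o(\log N/\log\log N)$. The order of this threshold is sharp. In particular the cap may tend to infinity, which one stage cannot allow without losing the rate.
- **Other smoothness classes (Theorem 4).** For bounded functions, two stages give valid rate-adaptive bands for an unknown Hölder constant of any known order. Under self-similarity they do so when the order, the Hölder constant and the self-similarity constant are all unknown.

These are worst-case comparisons, and power is measured by removing *all* clearly unacceptable systems. The range of constants covered at no first-order cost grows only like a power of $\log N$; our lower bound shows that this cannot be improved. We do not claim that the unaudited plug-in procedure is valid.

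Section 2 discusses earlier work and Section 3 fixes the problem. Section 4 introduces the audit. Section 5 determines the cost of screening in $r$ stages, and Section 6 treats the cube.

## 2 LITERATURE REVIEW

Plausible inference originates with Plumlee and Nelson (2018) and was developed into a general screening framework by Eckman et al. (2022). Keslin et al. (2024) added the estimated constant, together with fully sequential and batch-sequential designs. Keslin (2026) gives details of the consistency argument. That smoothness functionals admit only one-sided inference goes back to Donoho (1988).

In certified Lipschitz optimization, Bachoc et al. (2021) and Zhao (2026) determine instance-dependent costs when a bound on the constant is supplied. Those costs scale with the $q$th power of the supplied bound, as does the second term in our Theorem 2. Shihab et al. (2026) double a working constant whenever the data contradict it.

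Low (1997) showed that uniformly valid confidence intervals cannot adapt to smoothness; see Genovese and Wasserman (2008) for bands. Giné and Nickl (2010), Hoffmann and Nickl (2011) and Bull (2012) recover adaptation by excluding some functions. The closest results to ours are those of Armstrong (2021), in the white noise model. He shows that valid bands cannot adapt to a Hölder constant, and that under self-similarity their width must depend on the assumed self-similarity constant. None of these models lets the sampling locations depend on earlier outputs. Theorems 3 and 4 show that both of Armstrong's obstacles disappear with two stages.

Our tools have several sources. Adaptive sampling is known to remove a logarithm from noisy search (Feige et al. 1994), best-arm selection (Even-Dar et al. 2006) and sparse detection (Haupt et al. 2011). Iterated logarithms, and the tower schedule that we use, appear in the limited-round selection results of Agarwal et al. (2017). Malloy and Nowak (2014) show that a logarithm survives in sequential support recovery. Lemmas 2 and 3 are versions of these two lower-bound phenomena, proved here in the forms we need.

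The exact sup-norm constant for fixed designs is due to Korostelev (1993) and Donoho (1994) in one dimension; see Bertin (2004) for multivariate classes. We also use scale-dependent cutoffs as in Dümbgen and Spokoiny (2001), and the selection rule of Lepski (1990).

## 3 PROBLEM OVERVIEW

Systems are points of a compact metric space $(\mathscr X,s)$. Write $M_\lambda$ for the functions with Lipschitz constant at most $\lambda$, and $\lambda^\star$ for the constant of $\mu$. A replication at $x$ returns $\mu(x)+\varepsilon$.

**Assumption 1** For a known $\sigma>0$, given $x$ and everything generated earlier, $\mathbb E e^{t\varepsilon}\le e^{t^2\sigma^2/2}$ for all real $t$.

This permits normal outputs with unknown, unequal variances bounded by $\sigma^2$. Lower bounds use the following special case.

**Assumption 2** The errors are independent $N(0,\sigma^2)$, with $\sigma$ known.

An *$r$-stage procedure with budget $N$* takes at most $N$ replications in at most $r$ batches. Each batch is chosen using earlier batches and private randomness, which we count as part of the data. The case $r=\infty$ is fully sequential. All rules are jointly measurable.

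For feasibility let $c(\mu)=c$ be a given threshold, and for optimality let $c(\mu)=\max\mu$. Put

$$\mathscr A=\{x:\mu(x)\ge c(\mu)\},\qquad \mathscr A_\Delta=\{x:\mu(x)\ge c(\mu)-\Delta\}.$$

Fix $0<\alpha\le1/8$. A procedure that retains the set $\widehat{\mathscr A}$

- is *valid on $M_\Lambda$* if $\mathbb P_\mu(\mathscr A\subseteq\widehat{\mathscr A})\ge1-\alpha$ for every $\mu\in M_\Lambda$;
- has *resolution $\Delta$ on $M_\lambda$* if $\mathbb P_\mu(\widehat{\mathscr A}\subseteq\mathscr A_\Delta)\ge1-\alpha$ for every $\mu\in M_\lambda$.

*Pointwise validity*, the guarantee in Keslin et al. (2024), asks only that $\mathbb P_\mu(x\in\widehat{\mathscr A})\ge1-\alpha$ for each $x\in\mathscr A$.

Suppose a band $[L,U]$ contains $\mu$ and has width $W=\sup(U-L)$. For feasibility, retaining $\{U\ge c\}$ gives $\mathscr A\subseteq\widehat{\mathscr A}\subseteq\mathscr A_W$. For optimality, retaining $\{U\ge\sup L\}$ gives $\mathscr A\subseteq\widehat{\mathscr A}\subseteq\mathscr A_{2W}$. We therefore construct bands and prove lower bounds for screening.

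Let $K(h)$ be the largest number of points at mutual distance at least $h$. A largest such set is an *$h$-net*: every system is within $h$ of one of its points. Finally, define

$$\ell_0(m)=m,\qquad \ell_{r+1}(m)=\max\{1,\log\ell_r(m)\},\qquad \ell_\infty(m)=1.$$

Because $\ell_1(m)/m$ is nonincreasing, induction gives

$$\ell_r(tm)\le t\,\ell_r(m)\qquad(t,m\ge1).\tag{1}$$

## 4 AN AUDITED LIPSCHITZ CONSTANT

### 4.1 The Audit

Consider $m$ units $y$ with unknown means $\theta_y$. For each unit we are given intervals $I_\lambda(y)$, possibly empty, that increase with an index $\lambda$ ranging over a subset of $[0,\infty]$. We require that for every nonempty compact interval there is a smallest $\lambda$ for which $I_\lambda(y)$ meets it. The audit looks for the smallest index whose intervals contain all the means, up to a tolerance $\tau$.

**Algorithm 1** Audit with tolerance $\tau>0$, error probability $\delta\in(0,1)$ and at most $r$ stages

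1. Set $b_1=\ell_r(m)$ and $m_1=m$. For $j\ge1$ set
$$b_{j+1}=e^{b_j},\qquad m_{j+1}=\lfloor m/b_{j+1}^2\rfloor,\qquad n_j=\left\lceil\frac{2\sigma^2}{\tau^2}\Big(3b_j+\log\frac4\delta\Big)\right\rceil.$$
Initially all units are active.
2. For $j=1,2,\dots$, while $m_j>0$:
   - Take $n_j$ new replications of each active unit $y$, with mean $\bar Y_j(y)$.
   - Score $y$ by the smallest $\lambda$ for which $I_\lambda(y)$ meets $[\bar Y_j(y)-\tau,\bar Y_j(y)+\tau]$.
   - Keep the $m_{j+1}$ units with the highest scores and retire the rest.
3. Return $\widehat\lambda$, the largest score that any unit had when it retired.

The sampling in the first stage does not depend on the intervals. It can therefore share a batch with the experiment that produces them.

**Lemma 1** Under Assumption 1, Algorithm 1 uses at most $r$ stages and at most

$$2m\left[1+\frac{2\sigma^2}{\tau^2}\Big(3\ell_r(m)+\log\frac4\delta\Big)\right]\tag{2}$$

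replications. With probability at least $1-\delta$, both of the following hold.

(a) For every unit $y$, the interval $I_{\widehat\lambda}(y)$ meets $[\theta_y-2\tau,\theta_y+2\tau]$.

(b) $\widehat\lambda\le\lambda$ for every $\lambda$ such that $\theta_y\in I_\lambda(y)$ for all $y$.

*Proof.* We have $b_j\ge2^{j-1}\ge j$, so the algorithm stops. For finite $r$, induction gives $b_j\ge\ell_{r+1-j}(m)$. Thus $b_{r+1}\ge\max(m,e)$ and $m_{r+1}=0$. Let $n^*$ be the bracket in (2). Then $n_1\le n^*$ and $n_j\le b_jn^*$, so the total cost is at most $mn^*(1+\sum_{j\ge2}1/b_j)\le2mn^*$.

Call a sample mean *inaccurate* if it misses $\theta_y$ by more than $\tau$. Given the earlier stages, an active unit has an inaccurate mean in stage $j$ with probability at most

$$p_j=(\delta/2)e^{-3b_j}.$$

This is the only property of the sample means that we use.

For (a), let $\lambda_y$ be the smallest index for which $I_\lambda(y)$ meets $[\theta_y-2\tau,\theta_y+2\tau]$, and let $y^*$ maximize $\lambda_y$. The unit $y^*$ does not depend on the audit outputs. With probability at least $1-\sum_jp_j\ge1-\delta/2$, none of its sample means is inaccurate. Its score at retirement is then at least $\lambda_{y^*}$. Hence $\widehat\lambda\ge\lambda_y$ for every $y$.

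For (b), Markov's inequality bounds the probability of more than $m_{j+1}$ inaccurate means in stage $j$ by

$$\frac{mp_j}{m_{j+1}+1}\le p_jb_{j+1}^2=\frac\delta2e^{-b_j}.$$

These bounds sum to less than $\delta/2$. Suppose none of these events occurs, and let $\lambda$ be as in (b). An accurate mean gives a score of at most $\lambda$. So at most $m_{j+1}$ scores exceed $\lambda$ in stage $j$, and all those units are kept. No unit retires with a score above $\lambda$. ∎

### 4.2 Plugging In the Result

Let an arbitrary initial experiment produce a set $\mathscr C$ of functions whose discrepancy from the data is acceptable. Fix a cap $\Lambda>0$, and assume that $M_\Lambda\cap\mathscr C$ is compact in the uniform norm. By the Arzelà–Ascoli theorem, this holds whenever $\mathscr C$ is closed and bounds some weighted average of function values. It covers the $d^1$ discrepancy of Keslin et al. (2024) and the discrepancies used below.

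For $0\le\lambda\le\Lambda$, the plausible bounds are

$$L_\lambda(x)=\min_{\phi\in M_\lambda\cap\mathscr C}\phi(x),\qquad U_\lambda(x)=\max_{\phi\in M_\lambda\cap\mathscr C}\phi(x).$$

Set $I_\lambda=[L_\lambda,U_\lambda]$, taken to be empty if $M_\lambda\cap\mathscr C$ is empty, and set $I_\infty=\mathbb R$. Compactness ensures that the smallest indices required in Section 4.1 exist. The *audited constant* $\widehat\lambda$ is the output of Algorithm 1 on a $(\tau/\Lambda)$-net, with $\theta_y=\mu(y)$.

**Theorem 1** Under Assumption 1, let $\mu\in M_\Lambda$. Conditionally on the initial experiment, with probability at least $1-\delta$,

$$L_{\widehat\lambda}(x)-4\tau\le\mu(x)\le U_{\widehat\lambda}(x)+4\tau\qquad\text{for all }x\in\mathscr X,\tag{3}$$

and $\widehat\lambda$ is no larger than any $\lambda$ for which $[L_\lambda,U_\lambda]$ contains $\mu$. In particular, on this event $\mu\in\mathscr C$ implies $\widehat\lambda\le\lambda^\star$.

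*Proof.* Work on the event of Lemma 1. Part (b) gives the claims about the size of $\widehat\lambda$. If $\widehat\lambda=\infty$, then (3) is trivial. Otherwise $L_{\widehat\lambda}$ and $U_{\widehat\lambda}$ are envelopes of $\Lambda$-Lipschitz functions, so they are $\Lambda$-Lipschitz. Thus $\mu-U_{\widehat\lambda}$ and $L_{\widehat\lambda}-\mu$ are $2\Lambda$-Lipschitz. By part (a) they are at most $2\tau$ on the net, and hence at most $4\tau$ everywhere. ∎

A finite score requires a nonempty plausible set. Therefore $\widehat\lambda$ is at least the estimator of Keslin et al. (2024) computed from the same $\mathscr C$. If $\mathbb P(\mu\in\mathscr C)\ge1-\beta$, it remains a lower confidence bound for $\lambda^\star$, at level $1-\beta-\delta$. The audit does not push the constant up to $\lambda^\star$ when a smaller value already gives correct bounds.

## 5 THE COST OF SCREENING IN $r$ STAGES

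For $0<\lambda\le\Lambda$, define

$$F_r(t)=\frac{\sigma^2}{t^2}\left[K(t/\lambda)\log K(t/\lambda)+K(t/\Lambda)\Big\{\ell_r\big(K(t/\Lambda)\big)+\log\frac1\alpha\Big\}\right].$$

The first term pays for locating the acceptable systems when $\mu\in M_\lambda$. The second pays for certifying the answer against all of $M_\Lambda$. Only the second improves with more stages.

**Theorem 2** There are universal positive constants $c_0,C_0,K_0$ such that the following hold for both feasibility and optimality, for $1\le r\le\infty$ and $0<\Delta\le\sigma$.

(a) Under Assumption 1, if $N\ge C_0F_r(\Delta/24)$, then some $r$-stage procedure with budget $N$ is valid on $M_\Lambda$ and has resolution $\Delta$ on $M_\lambda$. The procedure is not given $\lambda$.

(b) Under Assumption 2, suppose $K(4\Delta/\lambda)\ge K_0$. Every $r$-stage procedure that is pointwise valid on $M_\Lambda$ and has resolution $\Delta$ on $M_\lambda$ has budget $N\ge c_0F_r(4\Delta)$.

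*Proof of (a).* Put $\tau=\Delta/24$ and $n(k)=\lceil2\sigma^2\tau^{-2}\log(4k/\alpha)\rceil$. Take the largest $k$ with $kn(k)\le N/2$, and choose $k$ points, repetitions allowed, with the smallest covering radius. Simulate each $n(k)$ times, and let

$$\mathscr C=\{\phi:|\phi(x_i)-\bar Y(x_i)|\le\tau\text{ for all }i\}.$$

Then $\mathbb P(\mu\notin\mathscr C)\le\alpha/2$. Audit a $(\tau/\Lambda)$-net of size $K(\tau/\Lambda)$ with $\delta=\alpha/2$, sharing the first batch. Screen with the band (3), which is valid on $M_\Lambda$.

For large $C_0$, the cost (2) is at most $N/2$, and $k\ge K(\tau/\lambda)$. The covering radius is then at most $\tau/\lambda$, so $U_\lambda-L_\lambda\le4\tau$. If $\mu\in M_\lambda$, then with probability at least $1-\alpha$ the band (3) contains $\mu$ and $\widehat\lambda\le\lambda$. Its width is then at most $12\tau=\Delta/2$. ∎

Part (b) requires one lemma for each term.

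### 5.1 The Cost of Locating

Let $B_1,\dots,B_m$ be disjoint measurable sets and $z_1,\dots,z_m$ independent random points. Let $g_i$ be a bounded function determined by $z_i$ that vanishes outside $B_i$. Suppose $\mathbb Eg_i(x)^2\le\kappa$ for every $x$.

Let $E$ be $\{-1\}$ or $\{-1,+1\}$. Independently of each other and of the $z_i$, let $\xi_i$ take each value in $E$ with probability $p$, and equal zero otherwise. For a fixed function $\mu_0$, set

$$\mu=\mu_0+\sum_i\xi_ig_i.$$

After sampling, a procedure reports a function $e:\mathscr X\to E\cup\{*\}$. The value $e(z)$ is a sign that it rules out at $z$, and $*$ means that it abstains.

**Lemma 2** Fix $\theta>0$ and $\eta\ge0$ with $\theta+\eta<1$, and let $p=(1-\theta-\eta)/8$. Under Assumption 2, consider any sequential procedure with $N\kappa\le2\theta\sigma^2m\log m$. The probability that both

(i) $\xi_i\ne e(z_i)$ for all $i$, and

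(ii) $\#\{i:\xi_i=0,\ e(z_i)=*\}\le\eta m$

is bounded by a quantity that depends only on $m,\theta,\eta$ and tends to zero as $m\to\infty$.

*Proof.* Write $(x_t,Y_t)$ for the observations, and put

$$Z_i=\sigma^{-2}\sum_tg_i(x_t)\{Y_t-\mu_0(x_t)\},\qquad V_i=\sigma^{-2}\sum_tg_i(x_t)^2.$$

The likelihood ratio of $\mu$ to $\mu_0$ is $\prod_i\exp(\xi_iZ_i-\xi_i^2V_i/2)$, also for sequential designs. Hence the pairs $(\xi_i,z_i)$ are independent given the data. Given in addition that $\xi_i=0$, the point $z_i$ has its prior law.

Set $\theta_1=\theta/(\theta+4p)$, $\theta_2=(1+\theta_1)/2$ and $v=2\theta_1\log m$. Call $i$ *open* if

$$\xi_i=0,\qquad V_i\le v,\qquad |Z_i|\le(\theta_2-\theta_1)\log m,\qquad e(z_i)\ne*.$$

Let $G$ be the number of open indices. We count those lost to the first three conditions in turn. All remainders are uniform over procedures.

First, at most $2pm+o_P(m)$ indices have $\xi_i\ne0$.

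Second, condition on the data and all the $\xi_i$. Among indices with $\xi_i=0$, the events $\{V_i>v\}$ are independent. Each $x_t$ belongs to at most one $B_i$, so by Markov's inequality their probabilities sum to at most $N\kappa/(\sigma^2v)\le(\theta+4p)m$. By Chebyshev's inequality, at most $(\theta+4p)m+o_P(m)$ of them occur.

Third, condition on all the pairs $(\xi_l,z_l)$, with $\xi_i=0$. Then $Z_i$ is the final value of a martingale with predictable variation $V_i$. Stopping it just before this variation exceeds $v$ gives

$$\mathbb P\big(V_i\le v,\ |Z_i|>(\theta_2-\theta_1)\log m\big)\le\frac{v}{(\theta_2-\theta_1)^2\log^2m}\to0.$$

So this condition removes $o_P(m)$ indices. Since $1-2p-(\theta+4p)-\eta=2p$, the probability that (ii) holds and $G<pm$ tends to zero.

Now fix the data. If the value $(\xi_i,z_i)=(0,z)$ makes $i$ open, then the posterior density at $(e(z),z)$ is at least

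$$p\exp(-|Z_i|-V_i/2)\ge pm^{-\theta_2}$$

times the density at $(0,z)$. Integrating over $z$ gives

$$\mathbb P(\xi_i=e(z_i)\mid\text{data})\ge pm^{-\theta_2}\,\mathbb P(i\text{ is open}\mid\text{data}).$$

Write $\bar G=\mathbb E(G\mid\text{data})$. Posterior independence and Markov's inequality yield

$$\mathbb P\big(\text{(i) holds and }G\ge pm\mid\text{data}\big)\le\min\left\{\exp(-pm^{-\theta_2}\bar G),\ \frac{\bar G}{pm}\right\}.$$

Use the first bound when $\bar G\ge m^{(1+\theta_2)/2}$, and the second otherwise. Because $\theta_2<1$, the minimum tends to zero uniformly. ∎

### 5.2 The Cost of Certifying

We use three standard inequalities (Tsybakov 2009, Chapter 2): $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, $\mathrm{TV}\le\sqrt{\chi^2}$, and $P(D)+Q(D^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $D$.

**Lemma 3** Under Assumption 2, let $g_1,\dots,g_m$ be nonzero on disjoint sets, with $|g_i|\le a$. For an $r$-stage procedure with budget $N$, let $P_0$ and $P_i$ be the laws of the data under $\mu_0$ and $\mu_0+g_i$. Put $\bar P=m^{-1}\sum_{i=1}^mP_i$ and $\rho=Na^2/(\sigma^2m)$. Then

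$$\frac1m\sum_i\mathrm{KL}(P_0\|P_i)\le\frac\rho2,\qquad \mathrm{TV}(P_0,\bar P)\le4\sqrt{\frac{\rho}{\ell_r(m)}}+m^{-1/3}.$$

*Proof.* Let $V_{ij}$ be the sum of $g_i(x_t)^2/\sigma^2$ over stages $1,\dots,j$. It is determined before the outputs of stage $j$ are seen, and $\sum_iV_{ij}\le m\rho$. The divergence $\mathrm{KL}(P_0\|P_i)$ is half the $P_0$-expectation of the final $V_{ij}$. This proves the first claim. It also gives $\mathrm{TV}(P_0,\bar P)\le\sqrt\rho/2$, which proves the second claim when $\ell_r(m)<6$.

Suppose $\ell_r(m)\ge6$, so that $r$ is finite. Define

$$T_0=0,\qquad T_1=\ell_r(m)/3,\qquad T_{j+1}=e^{2T_j}\quad(j\ge1).$$

Since $3e^{2T}\le e^{3T}$ for $T\ge2$, induction gives $3T_j\le\ell_{r+1-j}(m)$. In particular $e^{T_r}\le m^{1/3}$.

Let $H_{ij}$ be the event that $V_{il}\le T_l$ for all $l\le j$. Define a law $Q_i$ by generating stage $j$ from $\mu_0+g_i$ on $H_{ij}$, and from $\mu_0$ otherwise. Its likelihood ratio to $P_0$ through stage $j$ is

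$$R_{ij}=\exp(\tilde Z_{ij}-\tilde V_{ij}/2),\qquad R_{i0}=1.$$

Here $\tilde Z_{ij}$ and $\tilde V_{ij}$ are the sums from the proof of Lemma 2, restricted to those stages up to $j$ in which $g_i$ is present. By construction $\tilde V_{ij}\le T_j$.

The variable $R_{ij}^2e^{-\tilde V_{ij}}$ is itself a likelihood ratio, so $\mathbb E_0R_{ij}^2\le e^{T_j}$. For $i\ne i'$, disjointness makes $R_{ir}R_{i'r}$ a likelihood ratio too, so its mean is one. The average $\bar Q$ of the $Q_i$ therefore satisfies $\chi^2(\bar Q\|P_0)\le e^{T_r}/m$. Hence $\mathrm{TV}(P_0,\bar Q)\le m^{-1/3}$.

The laws $P_i$ and $Q_i$ agree on $H_{ir}$. Also, at most $m\rho/T_j$ indices have $V_{ij}>T_j$. The Cauchy–Schwarz inequality gives

$$\mathrm{TV}(\bar P,\bar Q)\le\sum_{j=1}^r\frac1m\sum_i\mathbb E_0\big[R_{i,j-1}1\{V_{ij}>T_j\}\big]\le\sum_{j=1}^r\sqrt{\frac{\rho\,e^{T_{j-1}}}{T_j}}.$$

The first term is $\sqrt{\rho/T_1}$. For $j\ge2$ the term is $\sqrt\rho\,e^{-T_{j-1}/2}$. Since $T_j\ge jT_1$ and $T_1\ge2$, these later terms sum to at most $\sqrt\rho/(e^{T_1/2}-1)\le\sqrt{\rho/T_1}$. The total is at most $4\sqrt{\rho/\ell_r(m)}$. ∎

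*Proof of Theorem 2(b).* Put $a=2\Delta$.

For the first term, take $m=K(2a/\lambda)$ fixed points $z_i$ separated by $2a/\lambda$. Apply Lemma 2 with

$$g_i=(a-\lambda s(\cdot,z_i))_+,\quad \mu_0=c,\quad E=\{-1\},\quad \kappa=a^2,\quad \theta=\tfrac14,\quad \eta=\tfrac12.$$

Every resulting $\mu$ is $c$ minus a maximum of cones, so it lies in $M_\lambda$. Set $e(z)=-1$ if $z$ is retained, and $e(z)=*$ otherwise.

If $\xi_i=0$, then $z_i$ is both feasible and optimal. Pointwise validity and Markov's inequality show that (ii) fails with probability at most $2\alpha$. If some $\xi_i$ is zero, then $c(\mu)=c$, and failure of (i) means retaining a point outside $\mathscr A_\Delta$. Thus (i) and (ii) hold with probability at least $1-3\alpha-p^m\ge1/2$. For large $K_0$, Lemma 2 forces

$$N>\frac{\sigma^2}{2a^2}K(2a/\lambda)\log K(2a/\lambda).\tag{4}$$

For the second term, take $K'=K(2a/\Lambda)$ points separated by $2a/\Lambda$. There are two disjoint open balls of radius $a/\lambda$. One of them, centered at $u$, contains at most half of these points. Choose $m=\lceil K'/2\rceil$ of the points $z_i$ outside it, and set

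$$\mu_0=c-a+(a-\lambda s(\cdot,u))_+,\qquad \mu_i=\max\{\mu_0,\ c-\Lambda s(\cdot,z_i)\}.$$

Then $\mu_0\in M_\lambda$ and $\mu_i\in M_\Lambda$, and all these functions have maximum $c$. The differences $g_i=\mu_i-\mu_0$ satisfy the hypotheses of Lemma 3.

Let $D$ be the event that some $z_i$ is retained. Resolution gives $P_0(D)\le\alpha$, and pointwise validity gives $P_i(D)\ge1-\alpha$. Hence $\mathrm{TV}(P_0,\bar P)\ge3/4$ and $\mathrm{KL}(P_0\|P_i)\ge\log(1/(4\alpha))$. If $K_0\ge128$, Lemma 3 and (1) yield

$$\rho\ge\frac{\ell_r(m)}{64}\ge\frac{\ell_r(K')}{128},\qquad \rho\ge2\log\frac1{4\alpha}\ge\frac23\log\frac1\alpha.$$

Since $N=\sigma^2m\rho/a^2$, averaging these two bounds on $N$ with (4) completes the proof. ∎

## 6 TWO STAGES ON THE CUBE

From now on $\mathscr X=[0,1]^q$ with the Euclidean metric. The quantities $q,\sigma,\alpha$ and $r$ are fixed as $N\to\infty$.

### 6.1 Unknown Lipschitz Constant

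Let $v_q$ be the volume of the unit ball, and put

$$w_N(\lambda)=\left(\frac{q(q+1)}{v_q}\,\frac{\sigma^2\lambda^q\log N}{N}\right)^{1/(q+2)}.$$

For $q=1$ this is Korostelev's asymptotic minimax error.

**Theorem 3** Consider feasibility screening under Assumption 2.

(a) Let $r\ge2$, and let $\Lambda_N\to\infty$ satisfy $\Lambda_N^q\ell_r(N)=o(\log N)$. There are $r$-stage bands with budget $N$ that contain $\mu$ with probability at least $1-\alpha$ for every $\mu\in M_{\Lambda_N}$. The same bands have the following property for every $\lambda,\epsilon>0$ and all large $N$. For each $\mu\in M_\lambda$, with probability at least $1-\alpha$ the band contains $\mu$ and has width at most $(2+\epsilon)w_N(\lambda)$. The associated screening procedure therefore has that resolution on $M_\lambda$.

(b) For every $\lambda>0$, $\epsilon\in(0,1)$ and all large $N$, no fully sequential procedure with budget $N$ is valid on $M_\lambda$ with resolution $(2-\epsilon)w_N(\lambda)$ on $M_\lambda$.

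(c) Fix $\lambda,A>0$ and $r\ge1$. For all large $N$ and all $\Lambda\ge\lambda$, an $r$-stage procedure with budget $N$ and resolution $Aw_N(\lambda)$ on $M_\lambda$ can be pointwise valid on $M_\Lambda$ only if

$$(\Lambda/\lambda)^q\le C_qA^{q+2}\,\frac{\log N}{\ell_r(N)},$$

where $C_q$ depends only on $q$.

In (a) one may take $r=2$ and $\Lambda_N=(\log N)^{1/(2q)}$. This procedure uses no information about $\lambda^\star$ and is eventually valid on every $M_\Lambda$. By (b), neither knowing the constant nor adding stages improves its worst-case resolution to first order. By (c), no one-stage procedure that is eventually valid on every $M_\Lambda$ has resolution $O(w_N(\lambda))$. Table 1 summarizes the thresholds.

Table 1: Order of the largest $(\Lambda/\lambda)^q$ compatible with the known-constant rate.

| Design | Threshold |
|---|---|
| One stage | $1$ |
| Two stages | $\log N/\log\log N$ |
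| $r$ stages | $\log N/\ell_r(N)$ |
| Fully sequential | $\log N$ |

*Proof.* For $\psi(u)=(1-\|u\|)_+$, polar integration gives

$$\int\psi=\frac{v_q}{q+1},\qquad \int\|u\|\psi=\frac{qv_q}{(q+1)(q+2)},\qquad \int\psi^2=\frac{2v_q}{(q+1)(q+2)}.\tag{5}$$

(a) Set

$$\eta=\left(\frac{\Lambda_N^q\ell_r(N)}{\log N}\right)^{1/(q+4)}\to0,\qquad \tau=\eta\left(\frac{\log N}N\right)^{1/(q+2)}.$$

There is a $(\tau/\Lambda_N)$-net of size $O((\Lambda_N/\tau)^q)$, which is at most $N$ for large $N$. By (2), auditing it with $\delta=\alpha/2$ costs

$$O\big(\Lambda_N^q\tau^{-q-2}\ell_r(N)\big)=O(\eta^2N).$$

This is eventually at most $\eta N$. For the finitely many $N$ at which the construction does not fit the budget, report the infinite band.

For the initial experiment, let $H=N^{-1/(q+3)}$. Divide $[-H,1+H]^q$ into $\lfloor((1-\eta)N)^{1/q}\rfloor^q$ equal cubes. For each center $z$, take one replication $Y_z$ at its Euclidean projection $\Pi z$ onto $\mathscr X$. This shares a batch with the first audit stage.

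Let $\mathscr H$ consist of the numbers $He^{-l/\log N}$, $l=0,1,\dots$, that are at least $N^{-1/(q+1)}$. Then $|\mathscr H|=O(\log^2N)$. For each $h\in\mathscr H$, choose an $(h/\log N)$-net $\mathscr Z_h$ of $\mathscr X$ whose size is of order $(\log N/h)^q$. For $x\in\mathscr Z_h$, let the weights $a_z=a_z(x,h)$ sum to one and be proportional to $\psi((z-x)/h)$.

Define $\mathscr C$ by requiring, for all these pairs $(x,h)$,

$$\Big|\sum_za_z\{Y_z-\phi(\Pi z)\}\Big|\le\sigma D_h\Big(\sum_za_z^2\Big)^{1/2},\qquad D_h^2=2\log\frac{4|\mathscr H||\mathscr Z_h|}{\alpha}.$$

A union bound gives $\mathbb P(\mu\notin\mathscr C)\le\alpha/2$. Report the audited band (3). Theorem 1 gives its coverage on $M_{\Lambda_N}$.

Fix $\lambda$ and write $w=w_N(\lambda)$. There is an $h\in\mathscr H$ with $h\sim w/\lambda$. The grid spacing is $o(h)$, so Riemann sums and (5) give, uniformly in $x$,

$$\sum_za_z\|z-x\|\sim\frac{qh}{q+2},\qquad \sum_za_z^2\sim\frac{2(q+1)}{(q+2)v_qNh^q},\qquad D_h^2\sim\frac{2q}{q+2}\log N.$$

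Take $\phi\in M_\lambda\cap\mathscr C$ and $x'\in\mathscr X$, and let $x$ be a nearest point of $\mathscr Z_h$. Since $\|\Pi z-x\|\le\|z-x\|$,

$$\Big|\phi(x')-\sum_za_zY_z\Big|\le\frac{\lambda h}{\log N}+\lambda\sum_za_z\|z-x\|+\sigma D_h\Big(\sum_za_z^2\Big)^{1/2}.$$

The three terms are $o(w)$, $(q/(q+2)+o(1))w$ and $(2/(q+2)+o(1))w$. Thus $U_\lambda-L_\lambda\le(2+o(1))w$ whenever the plausible set is nonempty, with a deterministic remainder.

For $\mu\in M_\lambda$ and large $N$, Theorem 1 gives coverage and $\widehat\lambda\le\lambda$ with probability at least $1-\alpha$. Widening adds only $8\tau=o(w)$.

(b) Put $a=(1-\epsilon/3)w_N(\lambda)$. Choose $t>0$ such that

$$\theta_0=(1+2/t)^q(1-\epsilon/3)^{q+2}<1.$$

Pack $\mathscr X$ with $m=\lfloor\lambda/((t+2)a)\rfloor^q$ disjoint open cubes $B_i$ of side $(t+2)a/\lambda$. Let $z_i$ be uniform on the concentric cube of side $ta/\lambda$, and set $g_i=(a-\lambda\|\cdot-z_i\|)_+$. Then

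$$\mathbb Eg_i(x)^2\le\kappa=a^2t^{-q}\int\psi^2.$$

Since $\log m\sim q\log N/(q+2)$, equation (5) gives $N\kappa/(2\sigma^2m\log m)\to\theta_0$.

Apply Lemma 2 with $\theta\in(\theta_0,1)$, $\eta=0$, $\mu_0=c-a$ and $E=\{-1,+1\}$. Every resulting $\mu$ is continuous and piecewise $\lambda$-Lipschitz along line segments, so it lies in $M_\lambda$. Set $e(z)=-1$ at retained points and $e(z)=+1$ elsewhere. Then (ii) always holds.

If (i) fails, the procedure has either discarded a point with mean $c$ or retained one with mean $c-2a<c-(2-\epsilon)w_N(\lambda)$. Validity and the stated resolution would therefore give (i) probability at least $1-2\alpha$. This contradicts Lemma 2 for large $N$.

(c) Put $\Delta=Aw_N(\lambda)$. On the cube $K(h)\ge h^{-q}$. For large $N$ we therefore have $K(4\Delta/\Lambda)\ge K(4\Delta/\lambda)\ge N^{1/4}\ge K_0$ and $\Delta\le\sigma$. Also $\ell_1(N)\le4\ell_1(N^{1/4})$, so (1) gives $\ell_r(N)\le4\ell_r(N^{1/4})$. Theorem 2(b) now yields

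$$N\ge\frac{c_0\sigma^2\Lambda^q\ell_r(N)}{4(4\Delta)^{q+2}}.$$

Substituting for $\Delta$ proves the claim. ∎

### 6.2 Unknown Smoothness

The audit also applies to other smoothness classes. In this subsection $\|\cdot\|$ is the supremum norm.

Fix a power of two $\nu$. The *level-$j$ cells* are the $k_j=(\nu2^j)^q$ dyadic cubes of side $2^{-j}/\nu$. On each dyadic cube of side $2^{-j}$, let $P_jf$ be the polynomial, of degree less than $\nu$ in each coordinate, that has the same averages as $f$ on its $\nu^q$ cells. This polynomial exists and is unique. In one dimension, $\nu$ vanishing averages force $\nu$ zeros, and the general case follows by tensor products.

The ranges of the projections $P_j$ increase with $j$. By scaling, $\|P_jf\|$ is at most $\omega$ times the largest absolute level-$j$ cell average of $f$, for some $\omega=\omega(q,\nu)\ge1$.

Let $S(\gamma,B,\epsilon)$ consist of the measurable $\mu$ with $\|\mu\|\le1$ and

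$$\epsilon B2^{-j\gamma}\le\|\mu-P_j\mu\|\le B2^{-j\gamma}\qquad(j\ge0).\tag{6}$$

By Taylor's theorem, Hölder functions of order $\gamma\le\nu$ satisfy the upper bound, with $B$ proportional to their Hölder constant. The lower bound is a self-similarity condition of the kind introduced by Giné and Nickl (2010). It is vacuous when $\epsilon=0$.

In one-dimensional white noise, Armstrong (2021, Theorems 2.1 and 2.2) shows that adaptive bands over self-similar classes must pay a factor of order $\epsilon^{-1/(2\gamma+1)}$. The next bound has no such factor.

**Theorem 4** Under Assumption 1, there is a two-stage band with budget $N$, depending only on $N,q,\nu,\sigma,\alpha$, with the following property. Fix any $\gamma,B,\epsilon>0$. For all large $N$ and every $\mu\in S(\gamma,B,\epsilon)$, with probability at least $1-\alpha$ the band contains $\mu$ and has width at most

$$C\,B^{q/(2\gamma+q)}\left(\frac{(1+\sigma^2)\log N}{N}\right)^{\gamma/(2\gamma+q)},\tag{7}$$

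where $C$ depends only on $q$ and $\nu$. If the band may also depend on $\gamma$, the same conclusion holds with $\epsilon=0$.

*Proof.* Let $n$ be the largest power of $2^q$ not exceeding $N/3$, and put $\bar\sigma^2=1+\sigma^2$. In the first stage take two samples. Each has one replication at a fresh uniform point in every dyadic cube of volume $1/n$. For $k_j\le n$, a sample mean over a level-$j$ cell estimates the cell average of $\mu$ with sub-Gaussian variance parameter $\bar\sigma^2k_j/n$.

Let $\widehat\mu_j$ be the piecewise polynomial built from the cell means of the first sample. There are at most $2n$ cells over all these levels. Thus, with probability $1-O(1/N)$,

$$\|\widehat\mu_j-P_j\mu\|\le t_j:=2\omega\bar\sigma\sqrt{k_j\log N/n}\qquad\text{whenever }k_j\le n.$$

Work on this event. Let $j^*$ be the least $j$ with $B2^{-j\gamma}\le t_j$. For large $N$ we have $j^*\ge1$ and $k_{j^*}=O(N^{q/(2\gamma+q)})$. Minimality gives

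$$t_{j^*}\le2^{q/2+\gamma}B2^{-j^*\gamma},\qquad t_{j^*}\le2^{q/2}B^{q/(2\gamma+q)}t_0^{2\gamma/(2\gamma+q)}.\tag{8}$$

Let $\hat\jmath$ be the least $j$ such that $\|\widehat\mu_j-\widehat\mu_l\|\le4t_l$ at all available levels $l\ge j$. Put $\widehat\mu=\widehat\mu_{\hat\jmath}$. Since $\|\widehat\mu_l-\mu\|\le2t_l$ for $l\ge j^*$, we obtain

$$\hat\jmath\le j^*,\qquad \|\widehat\mu-\mu\|\le6t_{j^*}.\tag{9}$$

Let $u=\lfloor\log_2(\log N)/(2q)\rfloor$. We claim that $j^*-\hat\jmath=o(u)$. If $\epsilon>0$, then (6) and (9) give $\epsilon B2^{-\hat\jmath\gamma}\le7t_{j^*}$, so (8) gives $j^*-\hat\jmath=O(1)$. If instead $\gamma$ is supplied, let $j_1$ be the value of $j^*$ for $B=1$, and restrict the choice of $\hat\jmath$ to $j\ge j_1-\sqrt u$. Because $|j^*-j_1|=O(1)$, (9) still holds for large $N$, and $j^*-\hat\jmath=O(\sqrt u)$.

Set $J=\hat\jmath+u$ and $\tau=t_{\hat\jmath}$. For large $N$, the claim implies

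$$\|\mu-P_J\mu\|\le B2^{-J\gamma}\le\tau\,2^{(q/2+\gamma)(j^*-\hat\jmath)-\gamma u}\le\tau.\tag{10}$$

Run Algorithm 1 with $r=2$, $\delta=\alpha/2$ and noise parameter $\bar\sigma$. The units are the level-$J$ cells, and a replication of a cell is taken at a uniform point in it. The interval with index $e\ge0$ is the cell average of $\widehat\mu$, plus or minus $e$.

If the bound (2) exceeds $n$, report the infinite band instead. On our event this does not happen for large $N$. Indeed, $2^{qu}\le\sqrt{\log N}$, so (2) is

$$O\left(k_{j^*}\sqrt{\log N}+\frac{N\log\log N}{\sqrt{\log N}}\right)=o(N).$$

When (2) is at most $n$, the second sample already has at least $n_1$ observations in every level-$J$ cell. Its cell means satisfy the accuracy bound used in Lemma 1, so they serve as the first audit stage. The remaining audit stage costs at most $n$. The procedure thus has two stages and budget at most $N$.

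Let $\widehat e$ be the output. By Lemma 1 and (9), with conditional probability at least $1-\alpha/2$ we have $\widehat e\le6t_{j^*}$, and every level-$J$ cell average of $\mu-\widehat\mu$ is at most $\widehat e+2\tau$ in absolute value. Since $P_J\widehat\mu=\widehat\mu$, (10) gives

$$\|\mu-\widehat\mu\|\le\tau+\omega(\widehat e+2\tau)\le9\omega t_{j^*}.$$

The middle expression is observable. Use it as the half-width around $\widehat\mu$. The second inequality in (8) gives (7). ∎

## REFERENCES

Agarwal, A., S. Agarwal, S. Assadi, and S. Khanna. 2017. "Learning with Limited Rounds of Adaptivity: Coin Tossing, Multi-Armed Bandits, and Ranking from Pairwise Comparisons". In *Conference on Learning Theory*.

Armstrong, T. B. 2021. "Adaptation Bounds for Confidence Bands under Self-Similarity". *Bernoulli* 27. arXiv:1810.09762.

Bachoc, F., T. Cesari, and S. Gerchinovitz. 2021. "Instance-Dependent Bounds for Zeroth-Order Lipschitz Optimization with Error Certificates". In *Advances in Neural Information Processing Systems* 34.

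Bertin, K. 2004. "Asymptotically Exact Minimax Estimation in Sup-Norm for Anisotropic Hölder Classes". *Bernoulli* 10.

Bull, A. D. 2012. "Honest Adaptive Confidence Bands and Self-Similar Functions". *Electronic Journal of Statistics* 6.

Donoho, D. L. 1988. "One-Sided Inference about Functionals of a Density". *Annals of Statistics* 16.

Donoho, D. L. 1994. "Asymptotic Minimax Risk for Sup-Norm Loss: Solution via Optimal Recovery". *Probability Theory and Related Fields* 99.

Dümbgen, L. and V. G. Spokoiny. 2001. "Multiscale Testing of Qualitative Hypotheses". *Annals of Statistics* 29.

Eckman, D. J., M. Plumlee, and B. L. Nelson. 2022. "Plausible Screening Using Functional Properties for Simulations with Large Solution Spaces". *Operations Research* 70.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7.

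Feige, U., P. Raghavan, D. Peleg, and E. Upfal. 1994. "Computing with Noisy Information". *SIAM Journal on Computing* 23.

Genovese, C. R. and L. Wasserman. 2008. "Adaptive Confidence Bands". *Annals of Statistics* 36.

Giné, E. and R. Nickl. 2010. "Confidence Bands in Density Estimation". *Annals of Statistics* 38.

Haupt, J., R. M. Castro, and R. Nowak. 2011. "Distilled Sensing: Adaptive Sampling for Sparse Detection and Estimation". *IEEE Transactions on Information Theory* 57.

Hoffmann, M. and R. Nickl. 2011. "On Adaptive Inference and Confidence Bands". *Annals of Statistics* 39.

Keslin, G. 2026. "A Proof of the Convergence a Lipschitz Upper Confidence Bound". arXiv:2608.03081.

Keslin, G., D. W. Apley, and B. L. Nelson. 2024. "Plausible Inference with a Plausible Lipschitz Constant". In *Winter Simulation Conference*.

Korostelev, A. P. 1993. "An Asymptotically Minimax Regression Estimator in the Uniform Norm up to Exact Constant". *Theory of Probability and Its Applications* 38.

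Lepski, O. V. 1990. "On a Problem of Adaptive Estimation in Gaussian White Noise". *Theory of Probability and Its Applications* 35.

Low, M. G. 1997. "On Nonparametric Confidence Intervals". *Annals of Statistics* 25.

Malloy, M. L. and R. D. Nowak. 2014. "Sequential Testing for Sparse Recovery". *IEEE Transactions on Information Theory* 60.

Plumlee, M. and B. L. Nelson. 2018. "Plausible Optima". In *Winter Simulation Conference*.

Shihab, I. F., S. Akter, and A. Sharma. 2026. "Certificate-Guided Pruning for Stochastic Lipschitz Optimization". arXiv:2601.20231.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. New York: Springer.

Zhao, R. 2026. "The Instance-Dependent Price of Certified Lipschitz Optimization". arXiv:2612.00986.
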